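# Optimal Correlation Aware Mean Estimation Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed mean estimation in which each of $n$ clients sends $k$ linear measurements of its $d$-dimensional vector. Jiang, Sharma and Joshi proposed the Rand-Proj-Spatial estimator for this setting and asked whether it is optimal among non-adaptive estimators that know the cross-client correlation. We show that when the full correlation matrix is known, the high-dimensional optimum cannot be computed, even roughly. No algorithm can distinguish the case where a given compression ratio suffices to recover 99% of the mean from the case where a hundred times more communication recovers at most 1%. More generally, neither the optimal communication cost nor the optimal unbiased error in the regime $nk\le d$ can be approximated within any computable factor $n^{o(1)}$, while a factor $O(n)$ is trivial. The proof turns a good estimator into an entangled strategy for a graph colouring game, and amplifies the gap of $\mathrm{MIP}^*=\mathrm{RE}$ with a matrix potential. We also show that the largest possible saving of projection over coordinate sparsification is $\Theta(n)$.

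## 1 Introduction

Distributed optimization and Federated Learning (FL) repeatedly average vectors that are held by different clients. In *distributed mean estimation* (DME), client $i\in[n]$ compresses $x_i\in\mathbb R^d$, and a server estimates $\bar x=\frac1n\sum_i x_i$ from the messages. Quantization shortens each coordinate [3]. Sparsification, such as Rand-$k$, sends only $k$ coordinates [4].

Client vectors are usually correlated. Rand-$k$-Spatial [2] uses this at the decoder. Rand-Proj-Spatial [1] also changes the encoder, replacing coordinates by random linear measurements. Both summarize the correlation by one number. Each improvement raises the question of how much more is available, and [1] closes by asking whether its estimator is the best non-adaptive one given correlation information. We give the designer all of this information, namely the matrix $C$ of pairwise inner products, and ask:

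> *Given the correlation between the clients, how accurate is the best non-adaptive estimator?*

A first attempt is to optimize the encoders numerically. For fixed $k$ and $d$ this is a finite problem. But $d$ is very large in applications, so one wants an answer in terms of $C$ and the ratio $k/d$, like the familiar formula for Rand-$k$. One might hope to get it by optimizing on small blocks of coordinates, or from a limiting spectral distribution. We prove that no computable method gives this answer, or comes within any constant factor of it.

The reason lies in the step that [1] took. Coordinate selections commute with each other, and projections need not. Choosing coordinates resembles choosing a classical strategy in a game. Choosing subspaces resembles choosing a quantum strategy, and the best quantum strategy cannot be approximated [14].

Two restrictions are imposed in [1]. 1) *Unbiased.* Our upper bounds obey this restriction, and our lower bounds do not need it. 2) *Non-adaptive.* We keep this one: the encoders are linear maps drawn independently of the data. The decoder is arbitrary.

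Our contributions are the following.

1. We prove that the optimal communication cost, and the optimal unbiased error for $nk\le d$, cannot be approximated within any computable factor $n^{o(1)}$. The dimension at which near-optimal estimators first appear has no computable bound (Theorem 4.5 and Corollary 5.1).
2. We show that the exact optimum remains uncomputable for nonnegative correlations that are arbitrarily weak (Theorem 4.4).
3. We show that projection can save a factor $\Omega(n)$ in communication over every coordinate sparsifier, and that this order is the largest possible (Theorem 4.3).

## 2 Related Work

**Correlation aware DME.** Besides [1, 2], similarity between clients is used by permutation compressors [5], correlated quantization [6] and collaborative compressors [7]. These works measure similarity by aggregate quantities, such as the variance of the client vectors.

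**Distributed dimensionality reduction.** For Gaussian inputs, our problem without unbiasedness is a form of the distributed Karhunen–Loève problem [8]. Designing such sketches for a general finite covariance model is NP-hard [9]. Our covariance has the special form $C\otimes I_d$, and $d$ is unbounded. The construction in Theorem 4.3 uses polynomials in the manner of gradient coding [10].

**Undecidability.** Exact solvability is undecidable for network coding [11] and for multilinear matroid representation [12]. Additive approximation of Gaussian network capacity is studied in [13]. Our source of hardness is $\mathrm{MIP}^*=\mathrm{RE}$ [14], in the 3-colouring form of Culf and Mastel [15]; see also Harris [16]. Amplifying a gap by nesting an instance inside itself is an established idea, used for index coding in [21]. The new step here is a potential that makes nesting sound for arbitrary real matrices, with slack in both rank and norm.

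## 3 Preliminaries

**Notation.** For square matrices, $\tau$ is the trace divided by the dimension, and $\|V\|_\tau^2=\tau(V^*V)$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. A *POVM* is a finite family of positive semidefinite matrices with sum $I$. A *PVM* is a POVM of orthogonal projections. A tuple of matrices $(V_i)_{i\le n}$ *lies in* a subspace $\mathcal L\subseteq\mathbb R^n$ if it does so entry by entry. Linear maps on $\mathbb R^n$ act on tuples in the same way.

**Problem Setup.** A non-adaptive estimator draws a shared seed, which determines matrices $G_1,\dots,G_n\in\mathbb R^{k\times d}$. Client $i$ sends $G_ix_i$. The server outputs a measurable function $\hat x$ of the messages and the seed. The estimator is *unbiased* if $\mathbb E\hat x=\bar x$ for every fixed input. Rand-$k$, Rand-$k$-Spatial and Rand-Proj-Spatial all have this encoding-decoding form.

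A *correlation matrix* $C$ is positive semidefinite with unit diagonal, and we assume $\mathbf 1^TC\mathbf 1>0$. An input has correlation $C$ if it is independent of the seed and $\mathbb E\langle x_i,x_l\rangle=C_{il}$. This includes every fixed tuple with Gram matrix $C$. It also includes the centred *Gaussian input* with $\mathbb E\,x_ix_l^T=C_{il}I/d$.

**Error Metric.** We use the relative error $\mathbb E\|\hat x-\bar x\|^2/\mathbb E\|\bar x\|^2$, in the worst case over inputs with correlation $C$. The output $\hat x=0$ has error $1$. Let $\mathrm{OPT}(C,k,d)$ be the infimum of the error over non-adaptive estimators, and $\mathrm{OPT}^u(C,k,d)$ the infimum over unbiased ones. For a rational ratio $p$, put
$$\mathrm{OPT}(C,p)=\inf_{k/d=p}\mathrm{OPT}(C,k,d),$$
and likewise for $\mathrm{OPT}^u$.

**The 3-Colouring Game.** Let $H$ be a graph. A strategy consists of a finite-dimensional bipartite unit vector $\psi$ and POVMs $(A_{u,a})_{a\in[3]}$, $(B_{u,a})_{a\in[3]}$ for each vertex $u$. On questions $(u,v)$, the answers $(a,b)$ have probability $\langle\psi,(A_{u,a}\otimes B_{v,b})\psi\rangle$. The *loss* is
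$$\sum_u\Pr[a\ne b\mid u,u]+\sum_{(u,v):\,uv\in E(H)}\Pr[a=b\mid u,v].$$

**Fact 3.1** ([15]). *There are a rational $\gamma\in(0,1]$ and a computable map from Turing machines to graphs $H$ without isolated vertices, with the following properties.*

*(a) If the machine halts, then for every $\eta>0$ there are PVMs $(P_{u,a})_{a\in[3]}$ on a common finite-dimensional space with $\sum_{uv\in E(H)}\sum_a\tau(P_{u,a}P_{v,a})\le\eta$.*

*(b) Otherwise, every strategy has loss at least $\gamma$.*

This is [15, Theorem 4.14 and Section 8], combined with the rounding of general strategies to synchronous ones [17, 18], restated as [15, Theorem 2.1]. Our loss is an unnormalized sum, so it bounds the failure probability under any distribution of questions.

## 4 The Optimal Non-Adaptive Estimator

A linear estimator has the form $\hat x=\frac1n\sum_iV_ix_i$, where each $V_i\in\mathbb R^{d\times d}$ has rank at most $k$. Define
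$$q(V)=\frac{\sum_{i,l}C_{il}\,\tau(V_i^TV_l)}{\mathbf 1^TC\mathbf 1},\qquad t(V)=\frac{\sum_{i,l}C_{il}\,\tau(V_i)}{\mathbf 1^TC\mathbf 1},$$
and the *recoverable fraction*
$$\beta(C,k,d)=\sup_V\big(2t(V)-q(V)\big)=\sup_V\frac{t(V)^2}{q(V)},$$
with $0/0=0$. If $C$ has constant row sums, then $t(V)=\tau(\bar V)$, where $\bar V=\frac1n\sum_iV_i$.

**Lemma 4.1 (Reduction to Matrices).**

*(a) $\mathrm{OPT}=1-\beta$ and $\mathrm{OPT}^u\ge1/\beta-1$. Both lower bounds hold on the Gaussian input.*

*(b) Any tuple $V$ with ranks at most $k$ and $\tau(V_i)=1$ for all $i$ gives an unbiased estimator with error $q(V)-1$.*

*(c) $k/d\le\beta\le nk/d$.*

The proof is in Appendix A.1. By (c), giving all clients the same subspace is always within a factor $n$ of the best recoverable fraction.

**Remark 4.2.** The lower bounds in (a) also hold if the server chooses the measurements one at a time after seeing earlier answers, with at most $k$ per client. On the Gaussian input, the posterior covariance depends only on which measurements were taken.

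We first treat two explicit kinds of correlation, and then the general case.

### 4.1 Case I: Projection Versus Sparsification

Call an estimator a *sparsifier* if every client sends $k$ coordinates in a common orthonormal basis. The basis and the coordinate sets may have any joint distribution, and the decoder is arbitrary.

**Theorem 4.3 (Largest Gain from Projection).** *For every $n$ divisible by $8$ there is a correlation matrix with the following properties.*

*(a) For all $d\ge nk/4$, some unbiased estimator has error $\frac{4d}{nk}-1$.*

*(b) Every sparsifier has error at least $1-\frac{2k}d$, and every unbiased sparsifier has error at least $\frac d{2k}-1$.*

The proof is in Appendix A.2. Projections recover the mean exactly with $k=4d/n$, while a sparsifier needs $k\ge d/2$. Lemma 4.1(c) rules out a saving larger than $n$.

### 4.2 Case II: Nearly Orthogonal Client Vectors

At $C=I$, the best choice of $V_i$ is any orthogonal projection $P_i$ of rank $k$. For $C=I+\varepsilon\Gamma$, the first-order change in error is governed by $\sum_{i,l}\Gamma_{il}\tau(P_iP_l)$. This is the quantity in Fact 3.1.

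**Theorem 4.4 (Weak Positive Correlation).** *Fix $\varepsilon_0>0$. No algorithm computes $\mathrm{OPT}(C,1/3)$ to a requested accuracy for all rational correlation matrices with nonnegative entries and $\|C-I\|_{\mathrm{op}}\le\varepsilon_0$. The same holds for $\mathrm{OPT}^u(C,1/3)$.*

The proof is in Appendix A.3. The gap in this theorem is small, so it leaves open whether a computable rule could be nearly optimal.

### 4.3 Incorporating Arbitrary Correlation

Our main theorem rules this out.

**Theorem 4.5 (All or Nothing).** *Let $f:\mathbb N\to\mathbb N$ be computable, with $1\le f(n)=n^{o(1)}$. There is an algorithm that maps each Turing machine to a rational positive definite $n\times n$ correlation matrix $C$ and a rational $p\in[1/n,1)$, such that the following holds with $\Lambda=f(n)$.*

*(a) If the machine halts, there is $k_0$ such that, for every multiple $k$ of $k_0$ and every $d\ge k/p$,*
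$$\mathrm{OPT}^u(C,k,d)\le\Big(1+\frac1\Lambda\Big)\frac{pd}k-1 .$$
*On the Gaussian input, a deterministic linear estimator meets the same error bound.*

*(b) If the machine does not halt, then for all $k$ and $d$,*
$$\mathrm{OPT}(C,k,d)\ge1-\frac{k}{\Lambda^2pd},\qquad \mathrm{OPT}^u(C,k,d)\ge\Lambda^2\,\frac{pd}k-1 .$$

In case (a), the budget $k=pd$ gives error at most $1/\Lambda$. In case (b), the larger budget $k=\Lambda pd$ still leaves error at least $1-1/\Lambda$.

**The Correlation Matrix.** Let $H$ be the graph of Fact 3.1, with $h$ edges. Let $\mathcal A$ be the set of $6h$ pairs $(e,\alpha)$, where $\alpha$ is a proper 3-colouring of the two ends of the edge $e$. Let $\mathcal L\subseteq\mathbb R^{\mathcal A}$ consist of the vectors $y$ for which there are numbers $y_{u,a}$ and $y_\emptyset$ with
$$\sum_{\alpha:\,\alpha(u)=a}y_{e,\alpha}=y_{u,a}\quad(u\in e,\ a\in[3]),\qquad\sum_ay_{u,a}=y_\emptyset\quad(\text{all }u).\tag{1}$$
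The all-ones vector belongs to $\mathcal L$. For a depth $s\ge1$, put
$$N=(6h)^s,\quad n=2N,\quad D=6^s,\quad p=\frac1D,\quad c=\frac{\gamma^2}{160^2h^3},\quad\theta=(1+c)^s .$$
Choose the first $s$ with $\theta\ge11f(n)^2$. It exists because, for fixed $H$, $\theta$ is a fixed positive power of $N$.

Let $\Pi$ be the orthogonal projection onto $\mathcal L^{\otimes s}\subseteq\mathbb R^N$. It is a rational matrix. Define
$$C_0=\mathbf 1\mathbf 1^T+\frac N{\Lambda D}\Big(I+N^3(I-\Pi)\Big).\tag{2}$$
The three terms describe a common signal, private noise, and large components that cancel in the mean. To equalize the norms we use two copies of each client. With $\nu=1+\max_w(C_0)_{ww}$ and $M=\nu I-\mathrm{diag}(C_0)$, set
$$C=\frac1\nu\begin{pmatrix}C_0+M&C_0-M\\C_0-M&C_0+M\end{pmatrix}.\tag{3}$$
This matrix is positive definite, with unit diagonal and constant row sums.

**A Potential for Arbitrary Decoders.** The large components force a good estimator to lie close to $\mathcal L^{\otimes s}$. A quantum colouring provides such an estimator. The converse is harder. An estimator that may waste a factor $\Lambda$ need not consist of projections, or even of positive matrices. For a real symmetric matrix $V$ with positive part $V_+$, we therefore use
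$$\sigma(V)=(V_+)^{1/2},\qquad\varphi(V)=\operatorname{tr}\sigma(V).$$
The potential $\varphi$ is subadditive, and near equality produces a quantum strategy.

**Lemma 4.6 (Growth of the Potential).** *Suppose every strategy for $H$ has loss at least $\gamma$. Then every tuple $(Y_w)_{w\in\mathcal A^s}$ of real symmetric matrices lying in $\mathcal L^{\otimes s}$ satisfies*
$$\frac1N\sum_w\varphi(Y_w)\ \ge\ \frac{\theta}{\sqrt D}\,\varphi\Big(\frac1N\sum_wY_w\Big).$$

Subadditivity alone gives this inequality with $\theta=1$. The extra factor is the source of the gap. Lemma 4.6 is proved in Appendix A.4, and Theorem 4.5 in Appendix A.5.

## 5 Consequences for Estimator Design

An algorithm *approximates* a positive quantity within a factor $f$ if its output lies between $1/f$ and $f$ times that quantity.

**Corollary 5.1.** *Let $f$ be computable with $1\le f(n)=n^{o(1)}$, and fix $\varepsilon\in(0,1)$. The input is a rational correlation matrix $C$.*

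1. ***Communication.*** *No algorithm approximates $\inf\{k/d:\mathrm{OPT}(C,k,d)\le\varepsilon\}$ within $f(n)$. The same holds with $\mathrm{OPT}^u$.*
2. ***Error.*** *No algorithm approximates $\mathrm{OPT}^u(C,\frac1{2n})$ within $f(n)$.*
3. ***Block size.*** *There is no computable $K(C)$ such that some $k\le K(C)$ always satisfies $\mathrm{OPT}^u(C,k,2nk)\le f(n)\,\mathrm{OPT}^u(C,\frac1{2n})$.*

The proof is in Appendix A.6. By Lemma 4.1, the quantity in item 2 always lies in $[1,2n-1]$, so a factor $O(n)$ needs no computation.

Item 2 lies in the regime $nk\le d$ studied in [1]. Take any family of unbiased non-adaptive estimators whose high-dimensional error is a computable function of $C$. On some correlation matrix, that family is worse than the optimum by more than $f(n)$. Otherwise its error formula would be an approximation algorithm.

## 6 Limitations

**1) The correlation information.** Our results concern the full matrix $C$. They do not decide whether Rand-Proj-Spatial is optimal when only the scalar $\mathcal R$ of [1] is known and the clients draw independent seeds. The large gap in Theorem 4.5 uses client vectors that are much longer than their mean. For nonnegative correlation we prove only Theorem 4.4.

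**2) Dimension and encoders.** The obstruction concerns unbounded dimension, and the good estimators in Theorem 4.5 can need an enormous $k$. Encoders that depend on the client's own data, such as Top-$k$, are outside the model.

## 7 Conclusion

Replacing coordinates by projections can save a factor of order $n$ in correlation aware DME. The same freedom makes the optimal estimator as hard to evaluate as an entangled game, and no algorithm estimates its cost within a computable subpolynomial factor. It remains open whether a factor $n^{1-\delta}$ is achievable for some $\delta>0$, and which natural classes of correlation matrices allow a constant factor.

## Appendix A: All Proof Details

### A.1 Proof of Lemma 4.1

**Lower bounds.** On the Gaussian input, $\hat x=\frac1n\sum_iV_ix_i$ has error $q(V)-2t(V)+1$. For a fixed seed, the best decoder is the conditional mean. It is linear in the messages, so it has this form with the rows of $V_i$ in the row space of $G_i$. Every estimator therefore has error at least $1-\beta$.

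If $\hat x$ is unbiased with Gaussian error $\epsilon$, then $\hat x/(1+\epsilon)$ has error $1-1/(1+\epsilon)$. Hence $1+\epsilon\ge1/\beta$.

**Upper bounds.** Replace $V_i$ by $U^TV_iU$, with one Haar orthogonal matrix $U$. Since $\mathbb E\,U^TXU=\tau(X)I$, the error is $q(V)-2t(V)+1$ on every input with correlation $C$. If all $\tau(V_i)=1$, the estimator is unbiased and $t(V)=1$. This proves (a) and (b).

**The range of $\beta$.** A common projection of rank $k$ has $t=q=k/d$. For general $V$, let $P$ project onto the sum of the row spaces, so that $V_iP=V_i$ and $\tau(P)\le nk/d$. Apply Cauchy–Schwarz for the semidefinite form $q$ to $V$ and $(P,\dots,P)$. This gives $t(V)^2\le q(V)\tau(P)$. ∎

### A.2 Proof of Theorem 4.3

Put $D=n/4$ and $\vartheta_i=2\pi i/n$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the evaluations at $\vartheta_1,\dots,\vartheta_n$ of trigonometric polynomials of degree at most $D$.

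A nonzero such polynomial has at most $2D=n/2$ zeros. By compactness, there is $\mu>0$ with $\|(I-\Pi)y\|^2\ge\mu\|y\|^2$ whenever $y$ has fewer than $n/2$ nonzero entries. Let $C$ be the circulant matrix $\mathbf 1\mathbf 1^T+\frac n\mu(I-\Pi)$, scaled to have unit diagonal. Then
$$d\,q(V)=\|\bar V\|_F^2+\frac1{\mu n}\sum_i\|((I-\Pi)V)_i\|_F^2.\tag{4}$$

**Projections.** Let $u_i=\sqrt{2/D}\,(\cos j\vartheta_i,\sin j\vartheta_i)_{j=1}^{D/2}$, a unit vector in $\mathbb R^D$. The tuple $(u_iu_i^T)$ lies in the range of $\Pi$ and has average $I/D$. Take $V_i=\frac dk\,u_iu_i^T\otimes I_k$, padded with zeros. Then $\tau(V_i)=1$ and $q(V)=d/(kD)$. Lemma 4.1(b) gives (a).

**Sparsifiers.** Fix the seed and work in the common basis. Column $j$ of $V_i$ vanishes unless client $i$ sends coordinate $j$. Suppose $m_j\ge1$ clients send it. Put $y=((V_i)_{jj})_{i\le n}$, with average $\bar y_j$. The entries $(j,j)$ contribute to (4) the amount
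$$\bar y_j^2+\frac{\|(I-\Pi)y\|^2}{\mu n}\ \ge\ \frac{n\,\bar y_j^2}{2m_j}.$$
For $m_j\ge n/2$, the first term gives this bound. For $m_j<n/2$, the second term gives it, because $\|y\|^2\ge n^2\bar y_j^2/m_j$.

Since $\sum_jm_j\le nk$, Cauchy–Schwarz yields $d\,q(V)\ge(\operatorname{tr}\bar V)^2/(2k)$. Thus $t^2/q\le2k/d$, and the lower-bound argument of A.1 gives (b). ∎

### A.3 Proof of Theorem 4.4

Index the clients by pairs $(u,a)$ of a vertex and a colour. Let $\Gamma$ be the adjacency matrix joining $(u,a)$ to $(u,b)$ for $a\ne b$, and to $(v,a)$ for $uv\in E(H)$. Put $\gamma'=(\gamma/(7n^2))^2$. Choose a rational $\varepsilon$ with $0<\varepsilon\le\min\{\varepsilon_0/n,\gamma'/(4n^3)\}$. Set
$$C=I+\varepsilon\Gamma,\qquad g=\mathbf 1^T\Gamma\mathbf 1,\qquad\beta_0=\frac{n+\varepsilon g}{3n}.$$

**The machine halts.** Take the PVMs of Fact 3.1(a). Make them real by doubling the dimension, and take their direct sum over the six permutations of the colours. Every projection now has normalized trace $1/3$. For $V_i=3P_i$ we have $t=1$, and $q\to1/\beta_0$ as $\eta\to0$. Hence $\mathrm{OPT}(C,1/3)\le1-\beta_0$ and $\mathrm{OPT}^u(C,1/3)\le1/\beta_0-1$.

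**The machine does not halt.** Given $V$, choose real projections $P_i$ of rank $d/3$ with $V_iP_i=V_i$. Put $\omega=\sum_{i,l}\Gamma_{il}\tau(P_iP_l)$. We first show that $\omega\ge\gamma'$.

For $S_u=\sum_aP_{u,a}$ we have $\|S_u-I\|_\tau^2=\sum_{a\ne b}\tau(P_{u,a}P_{u,b})\le\omega$. Let $J_u=\max(S_u,I)^{-1/2}$ and $A_{u,a}=J_uP_{u,a}J_u$, and add $I-\min(S_u,I)$ to $A_{u,1}$. This is a POVM with $\|A_{u,a}-P_{u,a}\|_\tau\le3\sqrt\omega$. If both players use it on a maximally entangled state, the loss is
$$\sum_{i,l}\Gamma_{il}\tau(A_iA_l)\le\omega+6n^2\sqrt\omega .$$
Fact 3.1(b) now gives $\omega\ge\gamma'$.

Put $z^2=\sum_i\|V_i-P_i\|_\tau^2$. The matrices $V_i-P_i$ and $I-P_i$ are orthogonal for the trace inner product, and $\|\Gamma\|_{\mathrm{op}}\le n$. Therefore
$$\begin{aligned}(n+\varepsilon g)(1-2t+q)&=\sum_{i,l}C_{il}\,\tau\big((I-V_i)^T(I-V_l)\big)\\&\ge\frac{2n}3+z^2+\varepsilon\Big(\frac g3+\omega-2n^{3/2}z-nz^2\Big)\\&\ge\frac{2n}3+\frac{\varepsilon g}3+\varepsilon\gamma'-2\varepsilon^2n^3 .\end{aligned}$$
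Since $(n+\varepsilon g)\beta_0\ge n/3+2\varepsilon g/3$, we obtain
$$\beta\le\beta_0-\frac{\varepsilon\gamma'}{2(n+\varepsilon g)}$$
in every dimension. By Lemma 4.1, both optima are separated from the halting case by a computable gap. Computing either one would decide the halting problem. ∎

### A.4 Proof of Lemma 4.6

We need a stable form of a Rotfel'd-type inequality [22]. The measurement in it is a variant of the quadratically weighted measurement studied in [23].

**Lemma A.1.** *Let $V=\sum_iV_i$ be a finite sum of real symmetric matrices. Write $\sigma=\sigma(V)$, $\sigma_i=\sigma(V_i)$, $\Phi=\sum_i\varphi(V_i)$ and $\delta=\Phi-\varphi(V)$. Then $\delta\ge0$,*
$$\Big\|\sigma-\sum_i\sigma_i\Big\|_1\le4\sqrt{\delta\Phi},$$
*and some real POVM $(B_i)$ satisfies $\sum_i\operatorname{tr}\sigma_i(I-B_i)\le2\delta$.*

*Proof.* Let $P$ project onto the range of $\sigma$, and let $K$ be the block column with blocks $\sigma_iP$. Since $V_i\preceq\sigma_i^2$, we have $\sigma^2=PVP\preceq K^TK$. The square root is operator monotone, so $\sigma\preceq|K|$, where $|K|=(K^TK)^{1/2}$. In particular, $|K|$ has the same range as $P$.

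Take the polar decomposition $K=W|K|$, and let $W_i$ be the blocks of $W$. Then $\sum_iW_i^TW_i=P$ and $W_iP=W_i$. The matrix $Z=\sum_iW_i^T\sigma_i$ satisfies $PZ=Z$ and $ZP=|K|$. Each $W_i$ is a contraction, so
$$\varphi(V)\le\operatorname{tr}|K|=\operatorname{tr}Z\le\Phi .$$
This gives $\delta\ge0$, $\Phi-\operatorname{tr}Z\le\delta$ and $\||K|-\sigma\|_1\le\delta$.

Next,
$$\sum_i\|(I-W_i^T)\sigma_i^{1/2}\|_F^2\le2(\Phi-\operatorname{tr}Z)\le2\delta .$$
With $S=\sum_i\sigma_i$, Cauchy–Schwarz gives $\|S-Z\|_1\le\sqrt{2\delta\Phi}$. The same bound holds for $\|SP-ZP\|_1$, and for $\|S-SP\|_1=\|(I-P)(S-Z)\|_1$. Hence
$$\|S-\sigma\|_1\le2\sqrt{2\delta\Phi}+\delta\le4\sqrt{\delta\Phi}.$$

Finally, take $B_i=W_i^TW_i$ and add $I-P$ to $B_1$. Since $B_i\succeq W_i+W_i^T-I$, we have $\sum_i\operatorname{tr}\sigma_iB_i\ge2\operatorname{tr}Z-\Phi\ge\Phi-2\delta$. ∎

**One level.** Let $(Y_{e,\alpha})$ be real symmetric matrices lying in $\mathcal L$, with partial sums $Y_{u,a}$ and $Y_\emptyset$ as in (1). We claim that
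$$\frac1h\sum_{e,\alpha}\varphi(Y_{e,\alpha})\ge(1+c)\,\varphi(Y_\emptyset).\tag{5}$$
This is trivial if $\varphi(Y_\emptyset)=0$, so scale to $\varphi(Y_\emptyset)=1$. Write $\sigma$, $\sigma_{u,a}$, $\sigma_{e,\alpha}$ for the images of $Y_\emptyset$, $Y_{u,a}$, $Y_{e,\alpha}$ under $\sigma(\cdot)$. Define $\delta$ by $1+\delta=\max_e\sum_\alpha\varphi(Y_{e,\alpha})$. For $u\in e$, subadditivity gives
$$1\le\sum_a\varphi(Y_{u,a})\le\sum_\alpha\varphi(Y_{e,\alpha})\le1+\delta .$$
The left side of (5) is therefore at least $1+\delta/h$. It suffices to prove $\delta\ge(\gamma/(160h))^2$, and we may assume $\delta\le1$.

Apply Lemma A.1 to $Y_\emptyset=\sum_aY_{u,a}$. With $S_u=\sum_a\sigma_{u,a}$, it gives a POVM $(B_{u,a})_a$ and the bounds
$$\|\sigma-S_u\|_1\le6\sqrt\delta,\qquad\sum_a\operatorname{tr}\sigma_{u,a}(I-B_{u,a})\le2\delta.\tag{6}$$
Apply it also to the three sums $Y_{u,a}=\sum_{\alpha(u)=a}Y_{e,\alpha}$. Their defects add up to at most $\delta$, and their values of $\Phi$ add up to at most $2$. By Cauchy–Schwarz,
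$$\sum_a\Big\|\sigma_{u,a}-\sum_{\alpha(u)=a}\sigma_{e,\alpha}\Big\|_1\le6\sqrt\delta.\tag{7}$$

Let $e=uv$. Each $\alpha$ has $\alpha(u)\ne\alpha(v)$, so $B_{v,\alpha(u)}\preceq I-B_{v,\alpha(v)}$. Using (7) at $u$, then (7) at $v$, and then (6),
$$\sum_a\operatorname{tr}\sigma_{u,a}B_{v,a}\le6\sqrt\delta+\sum_\alpha\operatorname{tr}\sigma_{e,\alpha}(I-B_{v,\alpha(v)})\le12\sqrt\delta+2\delta\le14\sqrt\delta.\tag{8}$$

**Building a strategy.** We use the steering construction of [24]. The state is $\psi=\mathrm{vec}(\sigma^{1/2})$, a unit vector. The second player measures $(B_{v,b})_b$. The first player measures $A_{u,a}=S_u^{-1/2}\sigma_{u,a}S_u^{-1/2}$. Here the inverse is taken on the range of $S_u$, and the projection onto $\ker S_u$ is added to $A_{u,1}$.

For $\psi_u=\mathrm{vec}(S_u^{1/2})$ we have
$$\langle\psi_u,(A_{u,a}\otimes B_{v,b})\psi_u\rangle=\operatorname{tr}\sigma_{u,a}B_{v,b}.$$
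The Powers–Størmer inequality [25] states that $\|X^{1/2}-X'^{1/2}\|_F^2\le\|X-X'\|_1$ for $X,X'\succeq0$. With (6), it gives $\|\psi-\psi_u\|^2\le6\sqrt\delta$. For any operator $0\preceq F\preceq I$,
$$\langle\psi,F\psi\rangle\le2\langle\psi_u,F\psi_u\rangle+2\|\psi-\psi_u\|^2 .$$
By (6) and (8), each term of the loss is thus at most $40\sqrt\delta$. There are at most $2h$ vertex terms and exactly $2h$ edge terms. Hence $\gamma\le160h\sqrt\delta$, which proves (5).

**All levels.** By (1), $Y_\emptyset$ is six times the average of the $Y_{e,\alpha}$. Since $\varphi$ is homogeneous of degree $1/2$, (5) reads
$$\operatorname{avg}_{\mathcal A}\varphi(Y)\ge\frac{1+c}{\sqrt6}\,\varphi(\operatorname{avg}_{\mathcal A}Y).$$
Now let $Y$ lie in $\mathcal L^{\otimes s}$. Fixing the first $s-1$ indices gives a tuple in $\mathcal L$. Averaging over the last index gives a tuple in $\mathcal L^{\otimes(s-1)}$. Induction on $s$ completes the proof. ∎

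### A.5 Proof of Theorem 4.5

For a tuple $(V_w)_{w\in\mathcal A^s}$ with average $\bar V$, put $\Delta=(I-\Pi)V$ and
$$T=\frac1N\sum_w\big(\|V_w\|_F^2+N^3\|\Delta_w\|_F^2\big),\qquad Q=\|\bar V\|_F^2+\frac T{\Lambda D}.$$
Suppose the two copies of client $w$ use $V'_w$ and $V''_w$, and let $V_w$ be their average. By (2) and (3),
$$t=\frac{\operatorname{tr}\bar V}d,\qquad q\ge\frac{Q}{d\,\big(1+1/(\Lambda D)\big)},\tag{9}$$
with equality when $V'=V''$.

**The machine does not halt.** The symmetric and antisymmetric parts of $V$ contribute separately to $Q$. Replacing each $V_w$ by its symmetric part therefore preserves $t$ and does not increase $Q$. We may now assume that every $V_w$ is symmetric of rank at most $4k$. After a change of sign, we may also assume $\operatorname{tr}\bar V\ge0$.

Each $\Delta_w$ is a linear combination of the $N$ matrices in $V$, so its rank is at most $4Nk$. By Hölder's inequality, a symmetric matrix $X$ of rank at most $r$ has $\varphi(X)\le r^{3/4}\|X\|_F^{1/2}$. Put $Y=\Pi V=V-\Delta$. Subadditivity and Jensen's inequality give
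$$\frac1N\sum_w\varphi(Y_w)\le\frac1N\sum_w\big(\varphi(V_w)+\varphi(-\Delta_w)\big)\le2(4k)^{3/4}T^{1/4}.$$
The tuple $Y$ has average $\bar V$, because $\Pi\mathbf 1=\mathbf 1$. By Lemma 4.6,
$$\varphi(\bar V)\le\frac{2\sqrt D}\theta\,(4k)^{3/4}T^{1/4}.$$

Hölder's inequality on the positive eigenvalues gives $\operatorname{tr}\bar V\le\varphi(\bar V)^{2/3}\|\bar V\|_F^{2/3}$. Use $T\le\Lambda DQ$, $\|\bar V\|_F^2\le Q$ and $4\cdot2^{4/3}\le11$ to get
$$(\operatorname{tr}\bar V)^2\le11\,kD^{2/3}\theta^{-4/3}\,T^{1/3}\|\bar V\|_F^{4/3}\le11\,kD\,\Lambda^{1/3}\theta^{-4/3}\,Q .$$
By (9), $Q\le2dq$. Also $\theta\ge11\Lambda^2$ implies $\theta^{4/3}\ge22\Lambda^{7/3}$. Hence
$$\frac{t^2}q\le\frac{kD}{\Lambda^2d}=\frac k{\Lambda^2pd}.$$
Lemma 4.1(a) now gives (b).

**The machine halts.** Take the PVMs of Fact 3.1(a). Below, $o(1)$ refers to $\eta\to0$ with $H$ and $s$ fixed, uniformly in the dimension.

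We first build a PVM for each edge $e=uv$. Write $P_a=P_{u,a}$ and $R_a=P_{v,a}$, so that $\|P_aR_a\|_\tau^2\le\eta$. We use an identity of Ji [20]. For $a\ne a'$, the product $P_aR_bP_{a'}$ contains $P_aR_a$ or $R_{a'}P_{a'}$ if $b\in\{a,a'\}$. For the third colour $b$, it equals $-P_a(R_a+R_{a'})P_{a'}$. All these products are therefore small, and $\|P_aR_b-R_bP_a\|_\tau=o(1)$ for all $a,b$.

By [19, Theorem 1.4], if two PVMs satisfy $\sum_{a,b}\|P_aR_b-R_bP_a\|_\tau^2<\xi$, then some PVM $(P'_a)$ on the same space commutes with $(R_b)$ and satisfies $\sum_a\|P_a-P'_a\|_\tau^2<10\xi$. The nine products $P'_aR_b$ then form a PVM. The three with $a=b$ have norm $o(1)$, and we merge them into one of the others. The result is a PVM $(F_{e,\alpha})_\alpha$ whose two marginals are within $o(1)$ of the vertex PVMs.

Make all matrices real by doubling the dimension, and take the direct sum over the six permutations of the colours. These permutations act transitively on the colourings $\alpha$ of an edge. So all $F_{e,\alpha}$ now have a common rank $r$, in dimension $6r$. The equations (1) hold up to $o(1)$, so the tuple $F$ is within $o(1)$ of a tuple lying in $\mathcal L$.

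Let $k_0=r^s$. For a multiple $k$ of $k_0$ and $w=(w_1,\dots,w_s)$, put
$$P_w=F_{w_1}\otimes\dots\otimes F_{w_s}\otimes I_{k/k_0}.$$
These are projections of rank $k$ on $\mathbb R^{Dk}$, with average $I/D$. The norm $\|\cdot\|_\tau$ is multiplicative under tensor products, so $(P_w)$ is within $o(1)$ of a tuple lying in $\mathcal L^{\otimes s}$.

For $d\ge Dk$, let both copies of client $w$ use $V_w=\frac dkP_w$, padded with zeros. Then $\tau(V_w)=1$ and
$$Q=\frac{d^2}{kD}\Big(1+\frac{1+o(1)}\Lambda\Big).$$
For small enough $\eta$, the denominator in (9) absorbs the $o(1)$ term, so $q\le(1+1/\Lambda)\,pd/k$. Lemma 4.1(b) gives the unbiased estimator. On the Gaussian input, the same matrices have error $q-1$ without the random rotation. ∎

### A.6 Proof of Corollary 5.1

Apply Theorem 4.5 with $\Lambda=m\lceil f(n)\rceil$, where the integer $m\ge3$ is large enough in terms of $\varepsilon$.

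1. If the machine halts, the infimum is at most $p$, because $1/\Lambda\le\varepsilon$. Otherwise it is at least $(1-\varepsilon)\Lambda^2p$. Both statements hold with or without unbiasedness. The ratio exceeds $f(n)^2$, so an approximation would decide halting.

2. Here $pd/k=2np\ge2$. The optimum is at most $4np$ if the machine halts, and at least $np\Lambda^2$ otherwise. The ratio again exceeds $f(n)^2$.

3. Suppose $K$ exists. If the machine halts, some $k\le K(C)$ has unbiased optimum at most $4npf(n)$. Lemma 4.1 then gives $\beta(C,k,2nk)\ge1/(5npf(n))>1/(2np\Lambda^2)$. If the machine does not halt, $\beta(C,k,2nk)\le1/(2np\Lambda^2)$ for every $k$. For fixed $k$, whether $\beta$ exceeds a given rational is a first-order statement over the reals, which is decidable by Tarski's theorem. Checking all $k\le K(C)$ would decide halting. ∎
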